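# Lower Bounds on the Stability Constants of Full-Rank ReLU Graph Convolutional Networks From a Universal Signed Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multiple-input-multiple-output (MIMO) bound of Zhang and Zhao limits how much a graph convolutional neural network (GCNN) reacts to a perturbation of its graph. We ask how far this bound can be lowered for a given network. We consider ReLU networks of depth $L$ whose highest-order filter coefficients have full column rank, on graphs with real weights and spectrum in $[-1,1]$. We construct one graph, independent of the widths and coefficients, on which every such network attains the optimally rescaled product of its filter norms as a Lipschitz constant, up to a factor arbitrarily close to $\pi(2K_G)^{L-2}$. Here $K_G$ is Grothendieck's constant. The same graph attains the rescaled first-order stability bound up to further factors in the depth, the filter order and a first-layer condition number. If the filters share a zero and the graph may vary, the factor becomes $\pi^{L-1}$. Both constants are optimal for the Lipschitz constant. With a shared zero, its polynomial-time approximation threshold is exactly $(\pi/2)^{L-1}$ unless P = NP.**

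***Index Terms*—Graph signal processing, graph convolutional neural networks, graph perturbations, stability, lower bounds.**

## I. Introduction

A GCNN is often run on a graph that is known only approximately. A useful stability guarantee should therefore be computable from the filter coefficients and hold on all graphs. Gama, Bruna and Ribeiro [1] obtained one by bounding each scalar filter separately, which costs a factor of the width per layer. Zhang and Zhao [2] avoided this loss by using the matrix frequency response of each filter bank. Related bounds have been compared with simulations [3] and with trivial upper bounds [4].

It is natural to ask whether a better analysis could save further powers of the width. One network that attains the bound does not settle this, because the bound could be loose for most others. What is needed is a lower bound for each network, and we know of no published result of this kind.

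For fully connected ReLU networks, the true $\ell_1$ and $\ell_\infty$ Lipschitz constants are hard to approximate even within polynomial factors [5]. One therefore studies a *formal* constant, which allows every activation pattern whether or not it occurs [6], [7]. The closest guarantee is due to Wang, Prakriya and Jha [8]. They approximate the formal constant of a two-layer, scalar-output network within $\sqrt{\pi/2}$, which is optimal by [9].

In this paper we bound the *true* constants of GCNNs at every depth. We assume that the highest-order coefficients have full column rank, and we allow negative edge weights, as [2] does. The results rest on three effects of the graph.

1. Weakly attached trees can impose arbitrary activation patterns, in all layers at once and without biases.
2. An input in the null space of the first frequency response is invisible until the graph is dilated. It then travels through the imposed pattern.
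3. A zero shared by the filters removes the error of Gaussian rounding after each layer.

The first two effects give a single graph on which the rescaled bound of [2] is tight, up to a factor depending only on the depth, the filter order and a first-layer condition number. The third gives an exact approximation threshold for filters with a shared zero.

Several tools are borrowed. Diagonal scaling and its duality come from robust control [10], [11]. The rounding in Lemma 11 iterates the argument for Krivine's lattice form of Grothendieck's inequality [12]. The Gaussian estimate in Section VII is that of Ben-Tal and Nemirovski [13], and our semidefinite program uses the slope constraint of LipSDP [7].

The proofs follow the references.

## II. Preliminaries on GCNN

A graph is a real symmetric matrix $S$ with $\|S\|_2\le1$. Negative entries and self-loops are allowed. A GCNN of depth $L\ge2$ and order $K\ge1$ has coefficients $H_{\ell k}\in\mathbb R^{F_{\ell-1}\times F_\ell}$ and computes

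$$Y_\ell=\mathcal H_\ell(S)X_{\ell-1}:=\sum_{k=0}^K S^kX_{\ell-1}H_{\ell k},\qquad X_\ell=\max(Y_\ell,0).$$

Its output is $\Phi(S,X_0)=X_L$. Write $H_\ell(\lambda)=\sum_k\lambda^kH_{\ell k}$ and $\|H\|_\infty=\max_{|\lambda|\le1}\|H(\lambda)\|_2$. Let $B_\ell=\|H_\ell\|_\infty$, and let $C_\ell$ be the least constant such that

$$\tfrac12|\lambda+\lambda'|\,\|H_\ell(\lambda)-H_\ell(\lambda')\|_2\le C_\ell|\lambda-\lambda'|\qquad\text{on }[-1,1].$$

The perturbed graph is $\hat S=S+ES+SE$, with $E$ symmetric and $\|E\|_2\le\epsilon$. In [2], $E$ must also be *well conditioned*: each eigenvalue is within relative distance $\epsilon$ of the one of largest modulus. Then [2, Thm. 6] states that

$$\|\Phi(\hat S,X)-\Phi(S,X)\|_F\le T\epsilon\|X\|_F+O(\epsilon^2),\qquad T=2\sum_\ell C_\ell\prod_{i\ne\ell}B_i. \tag{1}$$

A well-conditioned $E$ is a multiple of $I$ up to $O(\epsilon^2)$. Hence the least constant that can replace $T$ is $\Gamma=\sup_S\Gamma(S)$, where

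$$\Gamma(S)=\sup_{\|X\|_F=1}\max_\pm\lim_{\epsilon\downarrow0}\frac{\|\Phi((1\pm2\epsilon)S,X)-\Phi(S,X)\|_F}{\epsilon}.$$

The products in (1) bound the amplification of an error by the layers. The true amplification is the Lipschitz constant $\mathrm{Lip}(S)$ of $X\mapsto\Phi(S,X)$ in the Frobenius norm. Put $\mathrm{Lip}=\sup_S\mathrm{Lip}(S)$.

Finally, $K_G$ is the least constant such that $\sum A_{ab}\langle u_a,v_b\rangle\le K_G\|A\|_{\infty\to1}$ for all real matrices $A$ and all vectors of norm at most one. It satisfies $\pi/2<K_G<1.783$ [12].

## III. A Lower Bound Analysis of GCNN Stability

### A. Fundamentals

**Assumption 1.** *Each $H_{\ell K}$ has rank $F_\ell$.*

This holds for almost all coefficients when $F_0\ge F_1\ge\dots\ge F_L$. The next assumption is used only where stated.

**Assumption 2.** *There is $\mu\in[-1,1]$ with $H_\ell(\mu)=0$ for all $\ell\ge2$.*

Both hold for *low-pass networks*, by which we mean $H_\ell(\lambda)=\frac{1+\lambda}2W_\ell$ with $W_\ell$ square and invertible.

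**Definition 1 (Balanced Bounds).** Let $D_1,\dots,D_{L-1}$ be positive diagonal matrices, and let $D_0$ and $D_L$ be identities. Replacing $H_\ell$ by $D_{\ell-1}^{-1}H_\ell D_\ell$ leaves $\Phi$ unchanged. We denote by $B^*$ and $T^*$ the infima of $\prod_\ell B_\ell$ and of $T$ over these rescalings.

Markov's polynomial inequality gives $C_\ell\le K^2B_\ell$. Therefore

$$\mathrm{Lip}\le B^*,\qquad \Gamma\le T^*\le2LK^2B^*. \tag{2}$$

**Definition 2 (First-Layer Condition Number).** Fix $\lambda_0\in[-1,1]$. Let $\Pi$ be the orthogonal projector onto the row vectors $x$ with $xH_1(\lambda_0)=0$. Set

$$G=\lambda_0\Pi H_1'(\lambda_0),\qquad \kappa=\sup_{D}\frac{\|H_1D\|_\infty}{\|GD\|_\infty}\in(0,\infty],$$

where $D$ ranges over positive diagonal matrices.

Section IV shows that $\kappa$ is small in two standard cases. Bounds involving $\kappa$ are void when it is infinite.

### B. Lower Bounds

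Put $\gamma_L=\pi(2K_G)^{L-2}$.

**Theorem 3 (Universal Graph).** *Fix $K$, $L$, $\lambda_0$ and $0<\eta<1$. There is a graph $S_\star$ with at most $12K2^L\lceil\pi K\sqrt{L/\eta}\,\rceil$ nodes, depending only on these four numbers, such that every GCNN of order $K$ and depth $L$ satisfying Assumption 1 has*

$$\mathrm{Lip}(S_\star)\ge(1-\eta)\frac{B^*}{\gamma_L},\qquad \Gamma(S_\star)\ge(1-\eta)\frac{T^*}{4LK^2\kappa\gamma_L}.$$

Thus, for bounded $\kappa$, no analysis can improve the balanced form of (1) by a factor that grows with the widths. The input signal depends on the network, but the graph does not.

The null vectors in Definition 2 are unnecessary if $E$ need not be well conditioned, which is the setting of [2, Rem. 5]. Let $\bar\Gamma$ be the least first-order constant in that setting. Define $\bar\kappa$ like $\kappa$, but with $G(\lambda)=H_1(\lambda)-H_1(0)$.

**Proposition 4.** *Under Assumption 1, $\bar\kappa$ is finite and*

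$$\frac{B^*}{2\bar\kappa\gamma_L}\le\bar\Gamma\le4K^2L^2B^*.$$

A shared zero lowers the loss per layer from $2K_G$ to $\pi$.

**Theorem 5.** *Under Assumptions 1 and 2,*

$$\mathrm{Lip}\ge\frac{B^*}{\pi^{L-1}},\qquad \Gamma\ge\frac{T^*}{4LK^2\kappa\,\pi^{L-1}}.$$

**Theorem 6 (Exact Slack).** *For every $K$ and $L$, the supremum of $B^*/\mathrm{Lip}$ is $\gamma_L$ over networks satisfying Assumption 1. It is $\pi^{L-1}$ over networks satisfying both assumptions.*

Part of this slack can be recovered efficiently. To *approximate* a number $x$ within $r$ means to output a number in $[x,rx]$.

**Theorem 7 (Approximation Threshold).** *Fix $L\ge2$ and $\eta>0$, and let the coefficients be rational.*

*(a) Under Assumptions 1 and 2, $\mathrm{Lip}$ can be approximated within $(1+\eta)(\pi/2)^{L-1}$ in polynomial time.*

*(b) Approximating $\mathrm{Lip}$ within any constant smaller than $(\pi/2)^{L-1}$ is NP-hard, already for low-pass networks.*

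*(c) Low-pass networks satisfy $\mathrm{Lip}/4\le\Gamma\le4L^2\,\mathrm{Lip}$. For them, (a) and (b) hold for $\Gamma$ with the factor multiplied and divided by $16L^2$, respectively.*

## IV. Examples

### A. Size of the Condition Number

Considering the largest entry of $D$ shows that $\kappa$ is at most $B_1$ divided by the least norm of a column of $G$. The same holds for $\bar\kappa$, which is therefore finite under Assumption 1. For a low-pass network with $\lambda_0=-1$, we have $G=-W_1/2$ and $\kappa=2$.

Now let the first layer have independent standard Gaussian coefficients, as in the synthetic experiments of [2]. Suppose $F_0\ge2F_1$ and take $\lambda_0=1$. Then

$$G=\Pi\sum_k(k-K/2)H_{1k}.$$

The sum is independent of $H_1(1)$, and its entries have variance $K(K+1)(K+2)/12\ge(K+1)^2/8$. Also $\Pi$ has rank at least $F_0/2$.

Fix $K$ and let $F_0\to\infty$. With probability tending to one, every column of $G$ has norm at least $(\frac14-o(1))(K+1)\sqrt{F_0}$, while $B_1\le(1+2^{-1/2}+o(1))(K+1)\sqrt{F_0}$. Hence $\kappa<7$ with probability tending to one.

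### B. Role of the Hypotheses

Let $L=2$ and $h(\lambda)=(1+\lambda)/2$.

- **Balancing is needed.** For $H_1=h\,\mathrm{diag}(t,1/t)$ and $H_2=h\,\mathrm{diag}(1/t,t)$ with $t>1$, we have $B_1B_2=t^2$, although $\Phi$ does not depend on $t$.
- **Assumption 1 cannot be dropped.** For $H_1=h\cdot(1,1)$ and $H_2=h\cdot(1,-1)^\top$, we have $B^*=2$ and $\Phi=0$.
- **Negative weights are needed.** The scalar network $H_1=h$, $H_2=-h$ vanishes on every graph with nonnegative entries.

## V. Conclusion

For full-rank ReLU networks on signed graphs, rescaling the hidden features removes all width-dependent slack from the product of MIMO norms. The same is true of the stability bound when the first-layer condition number is bounded. With a shared zero, polynomial-time certificates can come arbitrarily close to a factor $(\pi/2)^{L-1}$ of the true Lipschitz constant, and cannot do better unless P = NP.

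The perturbation lower bounds concern the first-order coefficient, and our examples may attain it only for very small $\epsilon$. Networks whose widths increase, including the scalar-input network trained in [2], are not covered.

## VI. Proof of Theorem 3 and Proposition 4

### A. Gates and Chains

Given *gates* $\Theta_\ell\in[0,1]^{N\times F_\ell}$, let $J(S,\Theta)$ be the linear map $Z_0\mapsto Z_L$ defined by

$$Z_\ell=\Theta_\ell\odot\big(\mathcal H_\ell(S)Z_{\ell-1}\big),$$

where $\odot$ is the entrywise product. Put $M(S)=\max_\Theta\|J(S,\Theta)\|$ and $M=\sup_SM(S)$. By convexity in each $\Theta_\ell$, the maximum is attained at 0/1 gates. A subscript $G$, as in $J_G$, $M_G$ and $B_G^*$, means that the first filter is replaced by $G$.

A *chain* on $S$ is a sequence $Z_0,Y_1,Z_1,\dots,Y_L$ with $\|Z_0\|_F\le1$ and $Y_\ell=\mathcal H_\ell(S)Z_{\ell-1}$. Its *value* is $\|Y_L\|_F$. It is *contractive* if its columns satisfy $\|z_\ell^f\|\le\|y_\ell^f\|$ for $1\le\ell<L$.

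We use the following fact about a ray $(S+t\dot S,X+t\dot X)$. By induction on the layers, for small $t>0$ every entry of every $Y_\ell$ is a polynomial in $t$ of constant sign. Thus, for small $t\ge0$,

$$\Phi(S+t\dot S,X+t\dot X)=J(S+t\dot S,\Theta')(X+t\dot X) \tag{3}$$

with fixed 0/1 gates $\Theta'$. Wherever an entry of $Y_\ell$ is nonzero at $t=0$, its sign determines the gate.

**Lemma 8.** *For any coefficients, contractive chains have value at most $B^*$. Moreover, $\mathrm{Lip}\le M\le B^*$, $\Gamma\le\bar\Gamma\le4K^2L^2M$, and*

$$\|J(S,\Theta)-J(S',\Theta)\|\le2K^2L^2M\|S-S'\|_2. \tag{4}$$

*Proof:* Diagonalizing $S$ gives $\|Y_\ell D_\ell\|_F\le\|D_{\ell-1}^{-1}H_\ell D_\ell\|_\infty\|Z_{\ell-1}D_{\ell-1}\|_F$. A contractive chain also has $\|Z_\ell D_\ell\|_F\le\|Y_\ell D_\ell\|_F$. This proves the first claim, and hence $M\le B^*$. Difference quotients of the ReLU lie in $[0,1]$, so $\mathrm{Lip}\le M$.

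Let $\Delta$ be symmetric with $\|\Delta\|_2\le1$. On the segments from $S$ to $\pm\Delta$, the map $J(\cdot,\Theta)$ is a polynomial of degree at most $KL$, bounded by $M$. Markov's inequality on $[0,1]$ bounds its derivatives at $S$ in the directions $\pm\Delta-S$ by $2K^2L^2M$. Half their difference is the derivative in direction $\Delta$. This gives (4). Together with (3) and $\|ES+SE\|_2\le2\epsilon$, it also gives the bound on $\bar\Gamma$. ∎

### B. Imposing the Gates

**Lemma 9.** *Let $S$ have $m$ nodes and let $0<\delta<1$. There is a graph $S_\star$ with at most $12K2^Lm$ nodes, depending only on $S,K,L,\lambda_0,\delta$, such that every network satisfying Assumption 1 has*

$$\mathrm{Lip}(S_\star)\ge M(S)-\delta M,\qquad \Gamma(S_\star)\ge\tfrac12\big(M_G(S)-\delta M_G\big).$$

*In particular, $\mathrm{Lip}=M$ and $\Gamma\ge M_G/2$.*

*Proof:* **Step 1: the graph.** Let $e=\frac12(1,1,1,1)^\top$ and $s=\frac12(1,1,-1,-1)^\top$. The *core* consists of four copies of each node of $S$. Put

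$$S_c=S\otimes ee^\top+\lambda_0I\otimes ss^\top,\qquad \mathcal U=\mathbb R^m\otimes s^\perp.$$

A tree of height $0$ is a single leaf. A tree of height $j$ has a root joined by two paths, of $K$ edges each, to the roots $v_+,v_-$ of two trees of height $j-1$. These edges have weight $1$, except that the edge leaving the root towards $v_-$ has weight $-1$.

For each $1\le\ell\le L$ and each $w$ in a fixed basis of $\mathcal U$, take a tree of height $\ell$. Delete its root, and replace each root edge of weight $\pm1$ by edges of weights $\pm w_i$ to the core nodes $i$. Let $A_\star$ be the matrix of all tree and attachment edges. Extend core matrices by zero and set

$$S_\star=(1-\beta)S\otimes ee^\top+\lambda_0I\otimes ss^\top+\tau A_\star,\qquad \beta=\frac{\delta}{16K^2L^2},\quad \tau=\frac{\beta}{\|A_\star\|_2}.$$

The matrix $A_\star$ annihilates $\mathbb R^m\otimes s$, so $S_\star$ acts there as $\lambda_0$. On the orthogonal complement its norm is at most $(1-\beta)+\beta$. Thus $\|S_\star\|_2\le1$, and also $\|S_\star-S_c\|_2\le2\beta$. The number of nodes is $4m+3mK\sum_\ell(2^{\ell+1}-2)\le12K2^Lm$.

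**Step 2: steering a subtree.** Let $v$ be the root of an undeleted subtree of height $j$, and fix all inputs except those at its leaves. We claim that the leaves can give the row $X_j(v)$ any nonnegative value. This is clear for $j=0$.

For $j\ge1$, the row $Y_j(v)$ involves $X_{j-1}(u)$ only for $u$ within distance $K$ of $v$. Such a row depends only on inputs within distance $K(j-1)$ of $u$. The leaves are at distance $Kj$ from $v$. They can therefore affect only $u=v_+$ and $u=v_-$, each through its own leaves. Hence

$$Y_j(v)=\tau^K\big(X_{j-1}(v_+)-X_{j-1}(v_-)\big)H_{jK}+\text{a fixed row}.$$

By induction the difference in parentheses is arbitrary. By Assumption 1, so is $Y_j(v)$, which proves the claim.

**Step 3: steering the core.** Set all inputs to zero except at the leaves. By the same distance argument, the core rows of $Y_\ell$ equal

$$\tau^K\sum_ww\,\big(X_{\ell-1}(v^w_+)-X_{\ell-1}(v^w_-)\big)H_{\ell K} \tag{5}$$

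plus a matrix independent of the leaves of the attached trees of height at least $\ell$. Here $v^w_\pm$ belong to the tree indexed by $(\ell,w)$. Among those leaves, $X_{\ell-1}(v_\pm^w)$ depends only on its own. By Step 2, (5) can be any matrix with columns in $\mathcal U$.

Proceed in the order $\ell=1,\dots,L$, making (5) a large multiple of a target matrix. The vectors $\pm(1,1,1,1)$ and $(1,-3,-1,-1)$ are orthogonal to $s$. So, independently for each node of $S$, feature and layer, we can give the four copies the strict signs

$$(+,+,+,+),\qquad(-,-,-,-)\qquad\text{or}\qquad(+,-,-,-).$$

Call the resulting input $X^c$. By homogeneity, $\rho X^c$ gives the same signs for every $\rho>0$.

**Step 4: the Lipschitz constant.** Let a unit input $X$ and 0/1 gates $\Theta$ attain $M(S)$. Impose $\Theta$ on all four copies. By (3), the derivative of $\Phi(S_\star,\cdot)$ at $X^c$ in direction $X\otimes e$ is $J(S_\star,\Theta')(X\otimes e)$, where $\Theta'$ has the imposed values on the core. Moreover,

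$$J(S_c,\Theta')(X\otimes e)=(J(S,\Theta)X)\otimes e.$$

Now (4) gives the first bound.

**Step 5: the dilation.** Let $X,\Theta$ now attain $M_G(S)$. In layer 1, impose $\Theta_1$ on the first copy and close the gates of the other three. In later layers, impose $\Theta_\ell$ on all copies. Use the input $(X\Pi)\otimes s+\rho X^c$, whose norm is at most $1+O(\rho)$. Since $\Pi H_1(\lambda_0)=0$,

$$\mathcal H_1\big((1-2\epsilon)S_\star\big)\big((X\Pi)\otimes s\big)=-2\epsilon\,(XG)\otimes s+O(\epsilon^2).$$

At $\epsilon=0$ the signs are therefore those imposed by $X^c$. By (3), the derivative of the output in $\epsilon$ is $-2J_G(S_\star,\Theta')(X\otimes s)+O(\rho)$.

The first gates send $s$ to $(\frac12,0,0,0)^\top$ or to zero, and the former has $e$-component $\frac14$. On $e$-components, $S_c$ acts as $S$ and the later gates act as $\Theta_\ell$. Hence the $e$-component of $J_G(S_c,\Theta')(X\otimes s)$ is $\frac14J_G(S,\Theta)X$. Apply (4) to $J_G$ and let $\rho\to0$. This gives

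$$\Gamma(S_\star)\ge\tfrac12M_G(S)-8K^2L^2\beta M_G,$$

which is the second bound. ∎

### C. Duality

For compact $\Omega\subseteq[-1,1]$, define $B^*_\Omega$ like $B^*$, with frequencies restricted to $\Omega$.

**Lemma 10.** *For any coefficients, some contractive chain on a diagonal matrix with entries in $\Omega$ has value at least $B^*_\Omega$.*

*Proof:* Let $\mathcal C_\ell$ be the convex cone generated by the pairs $(z\odot z,\,y\odot y)$, where $z$ is a unit row vector, $\lambda\in\Omega$ and $y=zH_\ell(\lambda)$. It is closed, because its generators form a compact subset of a hyperplane missing the origin.

For $t\ge0$, let $v_t$ be the maximum of $\mathbf1\cdot q_L$ over $(p_{\ell-1},q_\ell)\in\mathcal C_\ell$, subject to

$$\mathbf1\cdot p_0\le1,\qquad p_\ell\le q_\ell+t\mathbf1\quad(1\le\ell<L).$$

The feasible sets are compact and nested, so $v_t\to v_0$ as $t\downarrow0$. For $t>0$ the origin satisfies the inequalities strictly. Lagrange duality gives $a\ge0$ and $w_\ell\ge0$ such that

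$$\mathbf1\cdot q_L+a(1-\mathbf1\cdot p_0)+\sum_{\ell=1}^{L-1}w_\ell\cdot(q_\ell+t\mathbf1-p_\ell)\le v_t$$

on the product of the cones. The origin gives $a\le v_t$. With $w_0=a\mathbf1$ and $w_L=\mathbf1$, homogeneity gives

$$H_\ell(\lambda)\,\mathrm{diag}(w_\ell)\,H_\ell(\lambda)^\top\preceq\mathrm{diag}(w_{\ell-1})\qquad(\lambda\in\Omega).$$

Choose $b>\max_\ell B_\ell$ and $\zeta>0$. Adding $\zeta b^{-2\ell}\mathbf1$ to $w_\ell$ for $0\le\ell<L$ preserves these inequalities. The scalings $D_\ell=\mathrm{diag}(w_\ell)^{1/2}$, for $1\le\ell<L$, then show $(B^*_\Omega)^2\le v_t+\zeta$. Hence $(B_\Omega^*)^2\le v_0$.

Write an optimal point for $t=0$ as sums of scaled generators. Give each generator from $\mathcal C_\ell$ its own node, with diagonal entry $\lambda$. Put its scaled row $z$ in $Z_{\ell-1}$, and put zero in that row of the other $Z_i$. This is a contractive chain of value $\sqrt{v_0}$. ∎

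By Lemmas 8 and 10, $B^*$ is, like $M$, a supremum of norms of products of filters and contractions. Both are therefore locally Lipschitz functions of the coefficients.

### D. Rounding on a Cycle

**Lemma 11.** *Let $S$ be half the adjacency matrix of the $m$-cycle, with spectrum $\Omega$. For any coefficients, $M(S)\ge B^*_\Omega/\gamma_L$.*

*Proof:* Take the chain of Lemma 10, with frequencies $\cos\omega_j$ and $\omega_j\in\frac{2\pi}m\mathbb Z$. We may assume its value $V$ is positive. For a node-feature pair $\alpha=(n,f)$ of the cycle, define

$$a_{\ell\alpha}=m^{-1/2}\big(\exp(\mathrm in\omega_j)[Z_\ell]_{jf}\big)_j,\qquad b_{\ell\alpha}=m^{-1/2}\big(\exp(\mathrm in\omega_j)[Y_\ell]_{jf}\big)_j,$$

regarded as real vectors. Let $\mathsf H_\ell$ be the matrix of $\mathcal H_\ell(S)$. The exponentials are eigenvectors of $S$, so $b_{\ell\alpha'}=\sum_\alpha\mathsf H_\ell(\alpha',\alpha)a_{\ell-1,\alpha}$. They have modulus one, so $\|a_{\ell\alpha}\|\le r_{\ell\alpha}:=\|b_{\ell\alpha}\|$ for $1\le\ell<L$.

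For these $\ell$, put $p_{\ell\alpha}=a_{\ell\alpha}/r_{\ell\alpha}$ and $q_{\ell\alpha}=b_{\ell\alpha}/r_{\ell\alpha}$, with $0/0=0$. Also put $r_{0\alpha}=1$, $p_{0\alpha}=a_{0\alpha}$ and $q_{L\alpha}=b_{L\alpha}/V$. Then

$$\sum_\alpha\mathsf H_\ell(\alpha',\alpha)\,r_{\ell-1,\alpha}\langle p_{\ell-1,\alpha},q_{\ell\alpha'}\rangle=\langle b_{\ell\alpha'},q_{\ell\alpha'}\rangle. \tag{6}$$

The right side is $r_{\ell\alpha'}$ for $\ell<L$. For $\ell=L$, it sums to $V$ over $\alpha'$.

Independently for each $\ell$, choose a random pair $(\xi_{\ell-1},\psi_\ell)$ with

$$\mathbb E\,\xi_{\ell-1,\alpha}\psi_{\ell\alpha'}=\langle p_{\ell-1,\alpha},q_{\ell\alpha'}\rangle/c_\ell.$$

For $1<\ell<L$, Grothendieck's inequality and convex separation provide random signs with $c_\ell=K_G$. For $\ell=1$, take a standard Gaussian $g$, and let $\xi_{0\alpha}=\langle g,p_{0\alpha}\rangle$ and $\psi_{1\alpha}=\|q_{1\alpha}\|\,\mathrm{sgn}\langle g,q_{1\alpha}\rangle$. This gives $c_1=\sqrt{\pi/2}$. For $\ell=L$, exchange the two roles, which gives $c_L=\sqrt{\pi/2}$.

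Let $\Xi_\ell=\mathrm{diag}(\xi_\ell\odot\psi_\ell)$. Expanding the product and applying (6) layer by layer yields

$$\mathbb E\,\psi_L^\top\mathsf H_L\Xi_{L-1}\cdots\Xi_1\mathsf H_1\xi_0=\frac{2V}{\pi K_G^{L-2}}.$$

Each $\Xi_\ell$ has entries in $[-1,1]$, so it is a difference of two gates. Also $\mathbb E\|\xi_0\|^2\le1$ and $\mathbb E\|\psi_L\|^2=1$. The left side is therefore at most $2^{L-1}M(S)$. ∎

### E. Completion of the Proofs

*Proof of Theorem 3:* Let $m=\lceil\pi K\sqrt{L/\eta}\,\rceil$. For a filter $H$ of order at most $K$, choose unit vectors so that $u^\top H(\cos\omega)v$ has maximum $\|H\|_\infty$. Its first derivative vanishes at that maximum, and Bernstein's inequality bounds its second derivative by $K^2\|H\|_\infty$. At the nearest point of $\frac{2\pi}m\mathbb Z$ its value is therefore at least $(1-\frac{\eta}{2L})\|H\|_\infty$.

This holds for every rescaling, so $B^*_\Omega\ge(1-\eta/2)B^*$, and likewise for $B_G^*$. Apply Lemma 9 to the cycle with $\delta=\eta/(2\gamma_L)$. Lemmas 8 and 11 give

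$$\mathrm{Lip}(S_\star)\ge(1-\eta)\frac{B^*}{\gamma_L},\qquad \Gamma(S_\star)\ge(1-\eta)\frac{B_G^*}{2\gamma_L}.$$

Finally use $B^*\le\kappa B_G^*$ and (2). ∎

*Proof of Proposition 4:* The upper bound is in Lemma 8. For the lower bound, let $G=H_1-H_1(0)$, fix $S$, and let $X,\Theta$ attain $M_G(S)$. Use the graph $S_\star\oplus0$, whose second block is an isolated copy of the nodes. Let $E$ be $\epsilon$ times the swap of the two blocks.

Feed $\rho X^c$ to the first block and $X\otimes e$ to the second. The unperturbed signals $X'_\ell$ on the second block depend on neither $X^c$ nor $\beta$. By (3), the derivative in $\epsilon$ on the first block obeys

$$\dot X_\ell=\Theta_\ell'\odot\Big(\mathcal H_\ell(S_\star)\dot X_{\ell-1}+\sum_{k\ge1}S_\star^kX'_{\ell-1}H_{\ell k}\Big),\qquad \dot X_0=0.$$

As $\rho\to0$ and then $\beta\to0$, the core part of $\dot X_L$ has a limit of norm at most $\bar\Gamma$. This limit depends on the gates only through their core values.

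Impose $\Theta$ on all four copies, and then repeat with $\Theta_1$ replaced by zero. The two limits differ by $(J_G(S,\Theta)X)\otimes e$. Hence $2\bar\Gamma\ge M_G$. Lemma 11 with $m\to\infty$ gives $M_G\ge B_G^*/\gamma_L\ge B^*/(\bar\kappa\gamma_L)$. ∎

## VII. Proof of Theorem 5

Let $R_c$ be the supremum of the values of chains, on any graph, that satisfy

$$\|z_\ell^f-\tfrac12y_\ell^f\|\le c\|y_\ell^f\|\qquad(1\le\ell<L). \tag{7}$$

Put $R=R_{1/2}$. Gates satisfy (7) with $c=\frac12$, so $M\le R$. Using only Assumption 2, we show that for $0<c<1/\pi$,

$$2^{1-L}B^*\le R\le(2c)^{1-L}R_c\le(2c)^{1-L}M. \tag{8}$$

**First inequality.** Take a contractive chain on $S$ of value $B^*$, and work on $L$ disjoint copies of $S$. Place $Z_0$ in copy 1. Define $Z'_\ell$ as $\frac12Y'_\ell$ plus $2^{-\ell}Z_\ell$ placed in copy $\ell+1$. By induction, $Y_\ell'$ is supported on the first $\ell$ copies and equals $2^{1-\ell}Y_\ell$ on copy $\ell$. So (7) holds with $c=\frac12$, and the value is at least $2^{1-L}B^*$.

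**Second inequality.** In a chain admissible for $R$, write $z_\ell^f=\frac12(I+\Delta_{\ell f})y_\ell^f$ with $\|\Delta_{\ell f}\|_2\le1$. With $r=2c$,

$$I+\Delta=\frac{1+1/r}2(I+r\Delta)+\frac{1-1/r}2(I-r\Delta).$$

The absolute values of the two coefficients sum to $1/r$. Substituting in each layer writes $Y_L$ as a combination of outputs of chains admissible for $R_c$, with total absolute weight $r^{1-L}$.

**Third inequality.** Let $y,v\in\mathbb R^m$ be unit vectors with inner product $t$, and let $g$ be standard Gaussian. Then $\langle g,y\rangle\langle g,v\rangle$ is distributed as $\frac{1+t}2g_1^2-\frac{1-t}2g_2^2$. Its expected absolute value is even and convex in $t$, so it is at least its value $2/\pi$ at $t=0$.

Let $Q$ be an $N\times m$ standard Gaussian matrix and $U=Q(Q^\top Q)^{-1/2}$. By the uniform law of large numbers, for large $N$ some realization satisfies $U^\top U=I$ and

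$$\sum_n|(Uy)_n(Uv)_n|\ge2c\|y\|\|v\|\qquad\text{for all }y,v.$$

The compact convex set $\{U^\top(\theta\odot Uy):\theta\in[0,1]^N\}$ has support function

$$\sum_n\max\big((Uy)_n(Uv)_n,0\big)\ge\tfrac12\langle y,v\rangle+c\|y\|\|v\|.$$

It therefore contains the ball with center $y/2$ and radius $c\|y\|$.

Given a chain satisfying (7) on an $m$-node graph $S$, we can thus choose gates with $U^\top(\Theta_\ell\odot UY_\ell)=Z_\ell$. Set $S'=USU^\top+\mu(I-UU^\top)$. Then $\mathcal H_1(S')UZ_0=UY_1$. For $\ell\ge2$, Assumption 2 gives

$$\mathcal H_\ell(S')Z=U\mathcal H_\ell(S)U^\top Z\qquad\text{for every }Z.$$

So the gated network on $S'$ with input $UZ_0$ has filter outputs exactly $UY_\ell$. Hence $R_c\le M$.

Letting $c\uparrow1/\pi$ in (8) yields

$$M\le R\le(\pi/2)^{L-1}M,\qquad B^*\le\pi^{L-1}M. \tag{9}$$

The argument imposes nothing on the first layer, so also $B_G^*\le\pi^{L-1}M_G$. Lemma 9, $B^*\le\kappa B_G^*$ and (2) complete the proof. ∎

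## VIII. Proof of Theorems 6 and 7

### A. A Family of Networks

Let $P\in\mathbb R^{d\times n}$ have columns $p_a$, and put $\nu=\max_{\|x\|=1}\|xP\|_1$. Let $A\in\mathbb R^{n\times n}$, and assume $P\mathbf1=0$ and $A\mathbf1=0$. Index the hidden features by pairs $(b,a)$ and set

$$[W_1]_{i,(b,a)}=P_{ib},\qquad [W_\ell]_{(b,a),(b',a')}=A_{ab'}\ \ (1<\ell<L),\qquad [W_L]_{(b,a),i}=P_{ia}.$$

*Case I: $H_\ell=W_\ell$.* The gated network acts on each node separately. View the gates of one node as $n\times n$ matrices $\theta_\ell$. Before the last gate, the map is $P\theta_1A\theta_2\cdots A\theta_{L-1}P^\top$. It is unchanged if $\frac12$ is subtracted from all entries of each $\theta_\ell$. After this subtraction, $\|\theta_\ell\|_{1\to\infty}\le\frac12$. Hence

$$M\le2^{1-L}\nu^2\|A\|_{\infty\to1}^{L-2}. \tag{10}$$

*Case II: $A=P^\top P$ and $H_\ell=hW_\ell$, where $h(\lambda)=(\frac{1+\lambda}2)^K$.* The middle matrices equal $W_LW_1$. The gated network therefore alternates the contraction $h(S)$ with $L-1$ nodewise maps $P\theta P^\top$, each of norm at most $\nu^2/2$.

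Let $x$ attain $\nu$ and let $u=\mathrm{sgn}(xP)$. The vector $uP^\top$ has norm at most $\nu$ and inner product $\nu$ with $x$, so it equals $\nu x$. The gates $\theta_{ba}=(1+u_bu_a)/2$ thus send $x$ to $\nu^2x/2$. Taking $S=[1]$ shows that

$$M=(\nu^2/2)^{L-1}. \tag{11}$$

To meet Assumption 1, pad all matrices with zeros to a common square size, which changes neither $M$ nor $B^*$. Then use $W_\ell+\zeta\lambda^KI$ in Case I and $h\cdot(W_\ell+\zeta I)$ in Case II. For small $\zeta>0$, Lemma 9 gives $\mathrm{Lip}=M$. Both $M$ and $B^*$ converge to their unperturbed values as $\zeta\to0$.

### B. Exact Slack

*Proof of Theorem 6:* The upper bounds follow from Theorems 3 and 5. For the lower bounds, choose the vectors $np_a$ as antipodal pairs of uniformly random points of the unit sphere. Then $\sum_a\|p_a\|=1$. By the uniform law of large numbers, $d\nu^2$ can be made arbitrarily close to $2/\pi$ by taking $d$, and then $n$, large.

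Let $u_a,v_b$ be unit vectors with $\varsigma=\sum A_{ab}\langle u_a,v_b\rangle>0$. We build a contractive chain on $S=I$, where the two cases have the same form. Start from $Z_0=I_d/\sqrt d$, padded with zero rows. The column $y_\ell^{(b,a)}$ does not depend on $a$, so put $t_\ell=\sum_b\|y_\ell^{(b,a)}\|$. Then $t_1=d^{-1/2}$.

For $\ell<L-1$, take $z_\ell^{(b,a)}=\|y_\ell^{(b,a)}\|u_a$. This gives

$$t_{\ell+1}=t_\ell\sum_b\Big\|\sum_aA_{ab}u_a\Big\|\ge\varsigma t_\ell.$$

For $\ell=L-1$, use $p_a/\|p_a\|$ in place of $u_a$, with $0/0=0$. Then $Y_L=t_{L-1}\sum_ap_ap_a^\top/\|p_a\|$, apart from zero rows. This sum has trace one, so its Frobenius norm is at least $d^{-1/2}$. Therefore

$$B^*\ge\varsigma^{L-2}/d.$$

In Case I, choose $A$ with $\varsigma/\|A\|_{\infty\to1}$ close to $K_G$. Replacing $A$ by $[A,-A]$ preserves this ratio and ensures $A\mathbf1=0$. Pad $A$ and $P$ with zeros to a common $n$. By (10), $B^*/M$ approaches $\gamma_L$.

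In Case II, take $u_a=v_a=p_a/\|p_a\|$. Then $\varsigma=\|\sum_au_ap_a^\top\|_F^2\ge1/d$. By (11), $B^*/M\ge(2/(d\nu^2))^{L-1}$, which approaches $\pi^{L-1}$. ∎

### C. The Threshold

*Proof of Theorem 7:* (a) By Lemma 9 and (9), it suffices to approximate $R$ within $1+\eta$. Take as variable the Gram matrix of the vectors $S^kz_\ell^f$, for $0\le k\le K$ and $0\le\ell<L$. The quantities $\|Z_0\|_F^2$ and $\|Y_L\|_F^2$ and the squared constraints (7) are linear in it.

Let $Q_0$ collect the vectors with $k<K$, and let $Q_1$ collect their successors. The remaining constraints are

$$Q_0^\top Q_1=Q_1^\top Q_0,\qquad Q_1^\top Q_1\preceq Q_0^\top Q_0.$$

They say exactly that $Q_0\mapsto Q_1$ defines a symmetric contraction on a subspace. By Krein's theorem [14], such a map extends to a symmetric contraction on the whole space. So $R^2$ is the value of a semidefinite program of polynomial size. Its feasible set is bounded by $2^{\mathrm{poly}}$ in the input length.

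The program also has a strictly feasible point of polynomial bit size. Give each pair $(\ell,f)$ its own block $\frac1{K+1}\mathrm{diag}(0,1,\dots,K)$ of $S$. With $y_0^f=0$, let $z_\ell^f$ be $\frac12y_\ell^f$ plus a small rational multiple of the all-ones vector of that block. The vectors $S^kz_\ell^f$ are independent, since they form a block triangular matrix with Vandermonde diagonal blocks. Assumption 1 then gives $y_\ell^f\ne0$ for $\ell\ge1$, so all inequalities can be made strict.

This point also shows $R\ge2^{-\mathrm{poly}}$. The ellipsoid method [15] therefore computes $R$ to the required relative accuracy in polynomial time.

(b) By [9, Thm. 1.3], approximating $\nu$ for a given $P$ within any constant smaller than $\sqrt{\pi/2}$ is NP-hard. Replacing $P$ by $[P,-P]$ doubles $\nu$ and ensures $P\mathbf1=0$.

Form the network of Case II with $K=1$. All norms are at most $2^{\mathrm{poly}}$ and $\nu\ge2^{-\mathrm{poly}}$. We can therefore choose $\zeta$ of polynomial bit size that makes every $W_\ell+\zeta I$ invertible and changes (11) by an arbitrarily small fixed relative amount. Approximating $\mathrm{Lip}$ within a constant below $(\pi/2)^{L-1}$ would then approximate $\nu$ within a constant below $\sqrt{\pi/2}$.

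(c) The upper bound follows from Lemmas 8 and 9. With $\lambda_0=-1$, we have $G=-W_1/2$. Since $(I+S)/2$ is a contraction, $M\le2M_G$. Lemma 9 now gives $\Gamma\ge M_G/2\ge\mathrm{Lip}/4$. ∎
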